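# Dynamic programming in time almost linear in the capacity for knapsack problems with nested setups and load bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 0–1 Knapsack Problem with Setups (KPS) can be solved in time linear in the capacity $b$. Once the families have capacities of their own, the natural dynamic program merges tables by (max,+)-convolution and the dependence on $b$ becomes nearly quadratic. We show that this can be avoided. Let the families be nested to any depth, each with a setup cost, a setup weight and a lower and an upper bound on its load. For every fixed $\delta\in(0,1]$, an instance with $m$ items and families, integer weights and arbitrary profits can be solved deterministically in time $m^{O(1/\delta)}b^{1+\delta}$. The result extends to every recursion built from single items by maxima, convolutions of disjoint sub-problems and restrictions of the weight to intervals. Under the Strong Exponential Time Hypothesis, the exponent of $b$ cannot be lowered below 1. If there are only upper bounds and every item earns at least twice the setup costs it requires, we also obtain an FPTAS with running time $m^{O(1/\delta)}(1/\varepsilon)^{1+\delta}$.

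**Keywords:** Knapsack Problem with Setups, Nested Capacities, Dynamic Programming, (max,+)-Convolution, Approximation Scheme

## 1 Introduction

In the 0–1 Knapsack Problem with Setups (KPS) the items are divided into families. An item can be packed only after a setup cost and a setup weight have been paid for its family. In the *Nested Knapsack Problem with Setups* (NKPS), a family may also contain sub-families, and the load of every activated family must lie in a given interval. This expresses minimum lot sizes, capacities of product lines and budgets on several levels of an organization. Bounds on single families appear in the setup models of [12] and in the group fairness model of [13].

A pseudo-polynomial algorithm for KPS was given in [3]. Pferschy and Scatamacchia [14] view KPS as a precedence constrained knapsack problem on a tree and apply the left–right approach of [9] (see also [6]). This solves an instance with $n$ items in $O(nb)$ time. The approach extends one table item by item. It is correct because two partial solutions with the same position in the tree and the same weight have the same completions.

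This property is lost when families have load bounds: of two partial solutions with equal weight, one may have exhausted the current family while the other has not. One can record that load as a second index, or solve the families separately and merge their tables by (max,+)-convolution. In either case a term $b^2$ appears.

Faster convolution removes only a small part of this increase. The recent subquadratic algorithms for arbitrary values have exponent $1.9602$ with randomization [15] and $1.99985$ without (see [4]). Exponent $1.5$ is known for monotone tables with integer values in $O(b)$ [5], and almost linear time for much smaller values (see [2]).

Kumabe, Maehara and Sin'ya [10] ask which constraints admit a linear dependence on the capacity. They obtain it for constraints given by tree automata, with an exponent of $n$ that grows with the number of transitions. Their approach does not cover load bounds, since an automaton needs up to $b$ states to follow a load. We are not aware of a published algorithm for NKPS with arbitrary profits whose exponent of $b$ is below that of convolution.

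We show that the exponent can be brought arbitrarily close to 1, and not only for NKPS. Consider any recursion with $s$ tables of length $O(B)$ that is built from single items by maxima, convolutions of disjoint sub-problems and restrictions to intervals. Our main result (Theorem 1) computes all its tables in time $s^{O(1/\delta)}B^{1+\delta}$. The algorithm is deterministic and only adds and compares profits.

As consequences we solve NKPS in time almost linear in $b$, also with side constraints of bounded treewidth inside the families. For upper bounds only, we obtain a version by profits and an approximation result. The price is a polynomial factor whose degree grows with $1/\delta$. Hence the improvement concerns instances in which $b$ exceeds a sufficiently large power of the number of items and families.

The algorithm combines two observations. First, a sub-problem has only $O(B)$ optimal solutions, so a few parts of such a solution almost determine the rest. This is the counting argument behind the halving algorithm of learning theory [11]. Known optimal solutions were used to restrict the transitions of a dynamic program in [7], and a bounded number of boundary nodes was used to avoid expensive merges for Steiner trees in [8]. Second, a load close to its bound has few possible values, while a load far from its bounds can be changed without losing feasibility. The central step is to show that the parts of an optimal solution can be ordered so that these two effects compensate each other at all constraints simultaneously.

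Section 2 formulates the problem. Section 3 contains the algorithm and its analysis. Section 4 derives the results for NKPS, and Section 5 concludes.

## 2 Notation and problem formulation

An instance of NKPS has $N$ families arranged in a rooted forest and an integer capacity $b\ge 2$. We write $\pi(i)$ for the parent of family $i$, if it exists, and $D(i)$ for the set consisting of $i$ and all its descendants.

Family $i$ has a setup cost $f_i$, a setup weight $d_i$, bounds $0\le a_i\le c_i\le b$, and $n_i$ items of its own with profits $p_{ij}$ and weights $w_{ij}$. All data are non-negative integers. We set $n=\sum_i n_i$ and $m=n+N$.

With binary variables $x_{ij}$ for the items and $y_i$ for the families, the *load* of family $i$ is
$$\ell_i=\sum_{h\in D(i)}\Big(d_hy_h+\sum_{j=1}^{n_h}w_{hj}x_{hj}\Big).$$
The problem reads:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{i=1}^N\sum_{j=1}^{n_i}p_{ij}x_{ij}-\sum_{i=1}^N f_iy_i&&&(1)\\
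\text{subject to}\quad&\sum_{i=1}^N\sum_{j=1}^{n_i}w_{ij}x_{ij}+\sum_{i=1}^N d_iy_i\le b&&&(2)\\
&a_iy_i\le \ell_i\le c_i&&\text{for all } i&(3)\\
&x_{ij}\le y_i&&\text{for all } i,j&(4)\\
&y_i\le y_{\pi(i)}&&\text{for all } i\text{ with a parent}&(5)\\
&x_{ij},\,y_i\in\{0,1\}&&\text{for all } i,j&(6)
\end{aligned}
$$

KPS is the case without nesting in which $a_i=0$ and $c_i=b$. It is convenient to add a family $0$ that is always active, contains all root families, and has $f_0=d_0=a_0=0$ and $c_0=b$.

Running times count arithmetic operations and comparisons on a random access machine. The corresponding bit complexities are larger by a polynomial in the input length. Throughout, $\delta\in(0,1]$ is fixed. Multiplicative constants may depend on $\delta$, while the constants in exponents such as $O(1/\delta)$ are absolute.

## 3 A dynamic programming algorithm without convolution

### 3.1 Knapsack recursions

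A *knapsack recursion* is a directed acyclic graph with $s\ge2$ nodes. Every node $v$ carries integer bounds $L_v\le U_v$ and is of one of three types.

- An *item node* has no successor. It has an integer weight $w_v$ and a real profit $p_v$, both of arbitrary sign.
- A *choice node* has two successors $u,u'$.
- A *sum node* has two successors $u,u'$ such that no node is reachable from both. Every node counts as reachable from itself.

For an integer $t\in[L_v,U_v]$ let
$$
F_v(t)=\begin{cases}
p_v&\text{if } v \text{ is an item node and } t=w_v,\\
\max\{F_u(t),F_{u'}(t)\}&\text{if } v\text{ is a choice node},\\
\max_{t'}\{F_u(t')+F_{u'}(t-t')\}&\text{if } v\text{ is a sum node}.
\end{cases}\tag{7}
$$
In all other cases $F_v(t)=-\infty$. The recursion has *width* $B\ge2$ if $U_v-L_v\le B$ for all $v$. A direct evaluation of (7) takes $O(sB^2)$ time.

A *solution* at $v$ is obtained by starting at $v$ and following one arc at each choice node and both arcs at each sum node. By the condition on sum nodes it is a tree. The weight of a node in a solution is the total weight of the item nodes in its subtree. The solution is *feasible* if each of its nodes has a weight within its bounds. Thus $F_v(t)$ is the maximum profit of a feasible solution at $v$ of weight $t$.

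**Theorem 1.** *For every integer $k\ge1$, all tables of a knapsack recursion with $s$ nodes and width $B$, together with optimal solutions, can be computed deterministically in time*
$$(ks\log B)^{O(k)}\,B^{1+2/k}.$$
*In particular, they can be computed in time $s^{O(1/\delta)}B^{1+\delta}$, and in time $B^{1+o(1)}$ if $s=B^{o(1)}$.*

To break ties, number the arcs $1,2,\dots$. The *value* of a solution is the pair consisting of its profit and the sum of $2^j$ over its arcs $j$. Values are added componentwise and compared lexicographically. Different solutions at the same node have different values.

An *entry* is a pair $e=(v,t)$ with $F_v(t)>-\infty$. Let $S(e)$ be the feasible solution at $v$ of weight $t$ with the largest value, and denote this value by $\operatorname{val}(e)$. Let $E(e)$ be the set of all pairs $(u,t')$ such that $u$ is a node of weight $t'$ in $S(e)$. It contains $e$ and at most one pair for each node.

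**Lemma 1.** *If $e'=(u,t')\in E(e)$, then the subtree of $S(e)$ rooted at $u$ is $S(e')$. In particular, $E(e')\subseteq E(e)$.*

*Proof.* Otherwise replace this subtree by $S(e')$. No weight outside the subtree changes, so the solution stays feasible and its value increases. ∎

We compute the tables bottom-up. Item nodes and choice nodes need $O(B)$ operations on values. For the rest of this section we therefore fix a sum node $\rho$ with successors $\alpha$ and $\beta$, and assume that $S(e)$ is known for all entries at proper descendants of $\rho$.

### 3.2 Predicted entries

Let $X$ be the set of entries at $\alpha$ and at $\beta$. Then $|X|\le 2B+2\le\lambda^k$, where
$$\lambda=\big\lceil(2B+2)^{1/k}\big\rceil=O(B^{1/k}).$$
For a set $\Phi$ of entries define
$$\nu(\Phi)=\big|\{x\in X:\ \Phi\subseteq E(x)\}\big|.$$
We say that $\Phi$ *suggests* an entry $e$ if
$$\nu(\Phi)>0\quad\text{and}\quad \nu(\Phi\cup\{e\})\ge\nu(\Phi)/\lambda .$$
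Each $E(x)$ contains at most one entry per node. Hence $\Phi$ suggests at most $\lambda$ entries at any given node.

For a set $R$ of entries let $E(R)=\bigcup_{e\in R}E(e)$. An entry is *predicted* by $R$ if it is suggested by some $\Phi\subseteq E(R)$ with $|\Phi|\le k$. Two properties follow directly from the definition.

- **(P1)** If $E(R)\subseteq E(R')$, then $R'$ predicts every entry that $R$ predicts.
- **(P2)** If $e\in E(R)$ and $\nu(\{e\})>0$, then $R$ predicts $e$, because $\{e\}$ suggests $e$.

### 3.3 States and dominance

The *slack* of an entry is
$$\sigma(v,t)=\min\{t-L_v,\ U_v-t\}.$$
We divide $[L_v,U_v]$ into cells that are short near its ends and long in its middle. Put $g_0=0$ and $g_{j+1}=g_j+\lfloor g_j/(2k)\rfloor+1$. Two weights belong to the same *cell* of $v$ if their slacks lie in the same range $[g_j,g_{j+1}-1]$ and either both or neither of them satisfy $t-L_v\le U_v-t$.

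Since $g_1=1$ and $g_{j+1}>(1+\frac1{2k})g_j$, each node has $O(k\log B)$ cells. Weights $t,t'$ in the same cell of $v$ satisfy
$$|t-t'|\le\frac{\sigma(v,t)}{2k}.\tag{8}$$

A *state* is a set $R$ of at most $2k$ entries located at distinct proper descendants of $\rho$. Its value is $\operatorname{val}(R)=\sum_{e\in R}\operatorname{val}(e)$. Its *key* consists of

- the nodes of its entries,
- the cell of each entry, and
- the exact total weight $\sum_{(v,t)\in R}t$.

An entry $(v,t)$ at a proper descendant of $\rho$ is *accessible* from $R$ in each of the following cases:

- $v$ is an item node;
- $v$ is a choice node and $R$ predicts $(u,t)$ for a successor $u$ of $v$;
- $v$ is a sum node with successors $u,u'$, and $R$ predicts entries $(u,t')$ and $(u',t'')$ with $t'+t''=t$.

If $e$ is accessible from $R$ and $(R\setminus E(e))\cup\{e\}$ is a state, we call this state an *extension* of $R$. The table of $\rho$ is computed as follows.

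1. For every $\Phi$ with $|\Phi|\le k$ and $\nu(\Phi)>0$, list the entries that it suggests.
2. Set $\mathcal L:=\{\emptyset\}$.
3. Repeat $s$ times: add to $\mathcal L$ all extensions of its current states, and then keep only one state of maximum value for each key.
4. For every $R\in\mathcal L$, consider all pairs $(\alpha,t')$, $(\beta,t'')$ of entries predicted by $R$ with $L_\rho\le t'+t''\le U_\rho$. Each pair gives a feasible solution at $\rho$. For every weight, output the best solution found.

**Lemma 2.** *Steps 1–4 take time $(ks\log B)^{O(k)}B^{1+2/k}$.*

*Proof.* For Step 1, enumerate all subsets of $E(x)$ with at most $k+1$ elements, for every $x\in X$. Count their occurrences in a balanced search tree. There are at most $(s+1)^{k+1}(2B+2)$ occurrences, and the counts determine all suggestions.

The nodes and cells of a key can be chosen in $(ks\log B)^{O(k)}$ ways. For fixed nodes the total weight takes at most $2kB+1$ values. Hence $|\mathcal L|\le(ks\log B)^{O(k)}B$ after every round.

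A state $R$ satisfies $|E(R)|\le2ks$. It therefore predicts at most $(2ks+1)^k\lambda$ entries per node, and these can be read from the lists of Step 1. Consequently it produces $(ks)^{O(k)}\lambda^2$ extensions in Step 3 and pairs in Step 4. Each of them is handled in time polynomial in $k$, $s$ and $\log B$. The claim follows from $\lambda^2=O(B^{2/k})$. ∎

### 3.4 Correctness

Two states with the same key need not have the same feasible completions, so Step 3 is not a valid dominance rule for all states. We show that every optimal solution is nevertheless reached through states for which it is valid.

Fix an entry $(\rho,t^*)$ and let $S^*=S(\rho,t^*)$. In this subsection, ancestors, descendants and subtrees refer to the tree $S^*$. We identify each node $v$ of $S^*$ with its entry in $E(\rho,t^*)$ and write $\sigma(v)$ for its slack. By Lemma 1, $E(v)$ is then the subtree of $v$.

Let $R$ be a set of at most $2k$ nodes of $S^*$ other than $\rho$, none of which is an ancestor of another. We call $R$ *safe* if every proper ancestor $z$ of a member of $R$ satisfies at least one of the following conditions.

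- **(I)** $\sigma(r)\le\sigma(z)$ for all $r\in R$ inside the subtree of $z$.
- **(O)** $\sigma(r)\le\sigma(z)$ for all $r\in R$ outside the subtree of $z$.

**Lemma 3.** *A safe state has a strictly larger value than every other state with the same key.*

*Proof.* Let $R$ be safe and let $R'\ne R$ have the same key. For $r\in R$, let $\Delta_r$ be the weight of node $r$ in $R'$ minus its weight in $R$. Equality of the keys and (8) give
$$\sum_{r\in R}\Delta_r=0\qquad\text{and}\qquad|\Delta_r|\le\frac{\sigma(r)}{2k}.$$

In $S^*$, replace the subtree of every $r\in R$ by the optimal solution of the corresponding entry of $R'$. The new subtrees are feasible. Outside them, only proper ancestors $z$ of members of $R$ change their weight, namely by
$$\sum_{r\text{ inside the subtree of }z}\Delta_r\;=\;-\sum_{r\text{ outside the subtree of }z}\Delta_r .$$
Each sum has at most $2k$ terms. Using the left side under (I) and the right side under (O), we see that the change has absolute value at most $\sigma(z)$. So $z$ stays within its bounds.

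For $z=\rho$ the change is zero. We have thus obtained a feasible solution of weight $t^*$ that differs from $S^*$. Its value is $\operatorname{val}(\rho,t^*)-\operatorname{val}(R)+\operatorname{val}(R')$, and it is smaller than $\operatorname{val}(\rho,t^*)$. ∎

**Lemma 4.** *There are safe states $R_0=\emptyset,R_1,\dots,R_q$ with $q<s$ such that each is an extension of its predecessor and $R_q$ predicts the entries of $S^*$ at $\alpha$ and $\beta$.*

*Proof.* We generate the sequence by a procedure that knows $S^*$ and serves only the analysis. It maintains a set $R$, initially empty. A node $v\ne\rho$ is *open* if some node of its subtree, possibly $v$ itself, is not predicted by the current $R$. We run Visit($\rho$), where

> **Visit**($v$):
>
> 1. While $v$ has an open proper descendant, select one of minimum slack, say $u$, and call Visit($u$).
> 2. If $v\neq\rho$, set $R:=(R\setminus E(v))\cup\{v\}$.

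Let $R_1,\dots,R_q$ be the sets obtained by the successive executions of line 2 with $v\neq\rho$.

*Basic properties.* The set $E(R)$ only grows. By (P1), a node that is open at some moment was therefore open at all earlier moments. Every ancestor of an open node, other than $\rho$, is open as well. Every node $v\ne\rho$ of $S^*$ satisfies $\nu(\{v\})>0$, so by (P2) no node of $E(R)$ is open.

It follows that each node is visited at most once. Hence the procedure terminates and $q<s$.

When $v$ is selected it is open, so it does not lie in the subtree of a member of $R$. Until line 2 of its call, only proper descendants of $v$ are inserted. Thus no member of $R$ is ever an ancestor of another.

When line 2 of Visit($v$) is reached, all proper descendants of $v$ are predicted. For $v\ne\rho$ this shows that $v$ is accessible from $R$. For $v=\rho$ it shows that $R_q$ predicts the entries at $\alpha$ and $\beta$. It remains to prove that $R$ always has at most $2k$ members and satisfies (I) or (O) where required.

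*The size of $R$.* Let $A$ be the subtree of $\alpha$. We show by induction over the executions of line 2 that $|R\cap A|\le k$. The same argument applies to the subtree of $\beta$.

Consider $\gamma=\nu(R\cap A)$. We have $\gamma\le\lambda^k$. We also have $\gamma\ge1$, because the entry of $S^*$ at $\alpha$ is always counted. By Lemma 1, $\gamma=\nu(E(R\cap A))$, so $\gamma$ never increases.

Take a completed call Visit($v$) with $v\in A$, and let $\Phi=R\cap A$ at its start. By induction $|\Phi|\le k$. Since $v$ was open, some $e\in E(v)$ was not predicted, and in particular it was not suggested by $\Phi$. At the end of the call $E(R\cap A)$ contains $\Phi\cup\{e\}$, so that
$$\gamma\le\nu(\Phi\cup\{e\})<\nu(\Phi)/\lambda .$$
Thus each such call divides $\gamma$ by more than $\lambda$.

Two calls overlap in time only if one of their nodes is an ancestor of the other. The calls of the current members of $R\cap A$ are therefore disjoint in time. This gives $1\le\gamma\le\lambda^{k-|R\cap A|}$. Since $\lambda\ge2$, we obtain $|R\cap A|\le k$.

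*Conditions (I) and (O).* Consider the moment just after a call other than Visit($\rho$) has finished. Let the calls still running be those of $v_0=\rho,v_1,\dots,v_h$, where $v_{i+1}$ was selected by the call of $v_i$.

Every $r\in R$ was selected by one of these calls. Indeed, if the selecting call had finished, $r$ would no longer be in $R$ after its line 2. Denote the node of the selecting call by $a(r)$. The selection rule gives:

> (∗) If $z$ is a proper descendant of $a(r)$ and was open when $r$ was selected, then $\sigma(r)\le\sigma(z)$.

Let $z$ be a proper ancestor of a member of $R$. For $z=\rho$, condition (O) holds trivially. For $z\neq\rho$ we distinguish two cases.

*Case 1: $v_h$ is not in the subtree of $z$.* Let $r\in R$ be inside that subtree. Both $z$ and $a(r)$ lie on the path from $\rho$ to $r$. The node $a(r)$ is not in the subtree of $z$, since otherwise $v_h$ would be. Hence $z$ is a proper descendant of $a(r)$. When $r$ was selected it was open, and so was its ancestor $z$. Now (∗) yields (I).

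*Case 2: $v_h$ is in the subtree of $z$.* Let $r\in R$ be outside that subtree and let $a(r)=v_i$. Both $z$ and $v_i$ lie on the path from $\rho$ to $v_h$. The node $v_i$ is not in the subtree of $z$, since otherwise $r$ would be. Hence $z$ is a proper descendant of $v_i$, and $i<h$.

The call of $v_i$ selected both $r$, whose call has finished, and $v_{i+1}$, whose call is still running. So $r$ was selected before $v_{i+1}$, and therefore before $v_h$. The node $v_h$ was open when it was selected. Thus it was open when $r$ was selected, and so was $z$. Now (∗) yields (O). ∎

*Proof of Theorem 1.* By Lemma 3, Step 3 never deletes a safe state. By induction, the state $R_i$ of Lemma 4 belongs to $\mathcal L$ from round $i$ onwards. Hence Step 4 forms $S^*$. This holds for every entry at $\rho$, and all solutions formed in Step 4 are feasible. So the table of $\rho$ is computed correctly.

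Applying Lemma 2 to at most $s$ sum nodes gives the first time bound. For $k=\lceil3/\delta\rceil$ we have $(\log B)^{O(k)}B^{2/k}=O(B^\delta)$, which gives the second. The third follows by taking $k=\big\lceil\sqrt{\log B/\log(s\log B)}\,\big\rceil$. ∎

## 4 Exact and approximation results for NKPS

### 4.1 Dynamic programming by weights

**Theorem 2.** *NKPS can be solved in time $m^{O(1/\delta)}b^{1+\delta}$.*

*Proof.* To make a node *optional* means to place a choice node above it whose other successor is a new item node of weight and profit zero. We build a node $v_i$ for every family $i$, starting from the leaves of the forest. It is the top of a chain of sum nodes which combines

- an item node of weight $d_i$ and profit $-f_i$,
- an optional item node for each item of family $i$, and
- the node $v_h$, made optional, for each child $h$ of $i$.

Node $v_i$ has bounds $[a_i,c_i]$, and all other nodes have bounds $[0,b]$. The feasible solutions at $v_0$ correspond to the feasible solutions of (1)–(6), with equal profits. The recursion has $O(m)$ nodes and width $b$, so Theorem 1 applies. ∎

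### 4.2 Further variants

Theorem 1 allows negative weights and allows different alternatives to share nodes. This gives three extensions.

**Corollary 1.** *The bound of Theorem 2 remains valid in each of the following cases.*

*(a) Every activated family must use exactly one of several modes, each with its own setup cost, setup weight and load interval. Here $m$ also counts the modes.*

*(b) Weights and load bounds are integers of either sign in $[-b,b]$, and load bounds are imposed on activated families only.*

*(c) For every family, including family $0$, a graph on its own items and its children is given, with a tree decomposition of width at most $\tau$ that has $O(m)$ bags. Every edge carries an arbitrary constraint on its two binary variables, which must hold if the family is active. Here $m$ is replaced by $2^\tau m$.*

*Proof.* (a) Build the chain of the family without its setup item. For each mode, create a sum node that combines this chain with a setup item for the mode and has the interval of the mode as its bounds. Join these sum nodes by choice nodes.

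(b) Give $v_0$ the bounds $[-mb,b]$ and replace the default bounds $[0,b]$ by $[-mb,mb]$. The width is at most $2mb$.

(c) Transform each decomposition into a nice one with empty root and leaf bags. For every bag and every 0–1 labeling of it, we construct a node whose solutions are the compatible selections among the vertices forgotten so far.

A leaf receives a new zero item. A labeling that violates an edge inside its bag receives a new item node whose weight is outside its bounds. For the other labelings we proceed as follows.

- An introduce bag reuses the node of the restricted labeling of its child.
- A join bag takes the sum of the two nodes with the same labeling.
- A bag that forgets a vertex $u$ has two alternatives. The first is the node of its child with $u=0$. The second is the sum of the node of its child with $u=1$ and the node representing the item or family $u$.

Every vertex is forgotten exactly once, so no node is reachable from both successors of a sum node. Finally, $v_i$ is the sum of the root node and the setup item, with bounds $[a_i,c_i]$. The recursion has $2^{O(\tau)}m^{O(1)}$ nodes and width $b$. ∎

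Case (a) covers setups that are step functions of the load. Case (b) covers the selection of indivisible supplies and demands on a tree network whose edges limit the net flow. Case (c) covers conflicts, precedences and setups shared between sibling families.

### 4.3 Dynamic programming by profits

As in [14], approximation results require a dynamic program indexed by profits. The load bounds then restrict the values in a table rather than its indices, so Theorem 1 does not apply directly. For upper bounds, monotonicity of the tables turns one kind of restriction into the other.

**Theorem 3.** *If $a_i=0$ for all $i$, then NKPS can be solved in time $m^{O(1/\delta)}P^{1+\delta}$, where $P=\max\{1,\sum_{i,j}p_{ij}\}$.*

*Proof.* For $0\le t\le P$, let $H_i(t)$ be the minimum load of a selection within $D(i)$ that activates $i$, has net profit at least $t$, and respects the bounds of all proper descendants of $i$. The function $H_i$ is non-decreasing.

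Let $T_i$ be the largest $t$ with $H_i(t)\le c_i$. Then a selection as above that also respects $c_i$ exists exactly for $t\le T_i$, and its minimum load is still $H_i(t)$.

Since there are no lower bounds, a family whose subtree has negative net profit can always be deactivated. This increases the profit and does not increase any load. In particular, if $T_i$ does not exist, we delete the families in $D(i)$.

We use the chains from the proof of Theorem 2 with the roles of weight and profit exchanged. An item now has weight $p_{ij}$ and profit $-w_{ij}$. A setup has weight $-f_i$ and profit $-d_i$. At the top of each chain we append optional items of profit zero with weights $-1,-2,-4,\dots,-2^{\lfloor\log_2P\rfloor}$. They allow any surplus of at most $P$ to be discarded. The nodes $v_i$ initially have bounds $[0,P]$, and all other nodes have bounds $[-P,P]$.

Process the families bottom-up. For family $i$, compute the table of $v_i$ by Theorem 1, read off $T_i$, and change the bounds of $v_i$ to $[0,T_i]$. We verify by induction that $F_{v_i}=-H_i$ before this change.

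An optimal solution of weight $t$ at $v_i$ uses, for each activated child $h$, an entry $(v_h,t_h)$ with $t_h\le T_h$. By induction this entry represents a feasible selection of load $H_h(t_h)$ and net profit at least $t_h$. The combined selection has net profit at least $t$. Hence $-F_{v_i}(t)\ge H_i(t)$.

Conversely, take a selection attaining $H_i(t)$ and deactivate the children with negative net profit. Each remaining child $h$ has a net profit $t_h\in[0,T_h]$ and a load of at least $H_h(t_h)$. Use the entries $(v_h,t_h)$ and discard the surplus over $t$. All partial sums of the chain lie in $[-P,P]$. Hence $-F_{v_i}(t)\le H_i(t)$.

The optimal objective value is $T_0$. We have applied Theorem 1 at most $N+1$ times to recursions with $O(m\log(2P))$ nodes and width $2P$. Using it with $\delta/2$ absorbs the logarithmic factors. ∎

### 4.4 Approximation results

KPS has no polynomial time approximation algorithm with a fixed ratio unless $\mathcal P=\mathcal{NP}$ [14]. A relative guarantee therefore needs an assumption on the instance, while an additive one does not. Let $z^*$ be the optimal value and $p_{\max}=\max_{i,j}p_{ij}$.

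**Theorem 4.** *Let $a_i=0$ for all $i$ and let $0<\varepsilon<1$. A feasible solution of NKPS with profit at least $z^*-\varepsilon p_{\max}$ can be computed in time $m^{O(1/\delta)}(1/\varepsilon)^{1+\delta}$.*

*If, in addition, the profit of every item is at least twice the total setup cost of its family and the ancestors of that family, then NKPS has an FPTAS with this running time.*

*Proof.* We may assume $p_{\max}>0$. We use the standard scaling, in the form applied to KPS in [14]. With $K=\varepsilon p_{\max}/m$, replace $p_{ij}$ by $\lfloor p_{ij}/K\rfloor$ and $f_i$ by $\lceil f_i/K\rceil$. The scaled profits sum to at most $m^2/\varepsilon$, so Theorem 3 solves the scaled instance within the stated time.

A selection with original objective value $z$ and scaled value $\tilde z$ satisfies $z-mK\le K\tilde z\le z$. The solution found therefore has original profit at least $z^*-mK=z^*-\varepsilon p_{\max}$.

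For the second statement, first delete every item that cannot be packed on its own together with the setups it requires. Such an item occurs in no feasible solution. Packing only the most profitable remaining item shows $z^*\ge p_{\max}/2$. It then suffices to apply the first statement with $\varepsilon/2$. ∎

The FPTAS includes the knapsack problem with an arbitrary laminar system of capacity constraints and no setup costs. All capacities are respected exactly.

### 4.5 Negative result

The exponents above are essentially optimal. This follows from a theorem of Abboud, Bringmann, Hermelin and Shabtay [1]: under the Strong Exponential Time Hypothesis (SETH), for every $\eta>0$ there is a $\kappa>0$ such that Subset Sum with $n$ numbers and target $T$ cannot be solved in time $O(T^{1-\eta}2^{\kappa n})$.

**Proposition 1.** *Assume SETH and let $\eta>0$. Then the running times in Theorems 2, 3 and 4 cannot be replaced by $m^{O(1)}b^{1-\eta}$, $m^{O(1)}P^{1-\eta}$ and $m^{O(1)}(1/\varepsilon)^{1-\eta}$, respectively.*

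*Proof.* After deleting numbers larger than $T$, Subset Sum is the case of one family without setups, with $p_{1j}=w_{1j}$, $a_1=0$ and $c_1=b=T$. Here $P\le nT$, and $\varepsilon=1/(2T)$ forces an optimal solution. Each of the three bounds would thus solve Subset Sum in time $n^{O(1)}T^{1-\eta}$. ∎

## 5 Conclusions

The linear dependence on the capacity that the left–right approach gives for KPS survives, up to a factor $b^\delta$, under load bounds of any nesting depth. More generally, it survives in every knapsack recursion. If polynomial factors in the size of the instance are disregarded, then under SETH the infimum of the attainable exponents of $b$ for NKPS is exactly 1, regardless of the complexity of (max,+)-convolution.

The result is a theoretical one. We have not optimized the polynomial factor, and for KPS itself the $O(nb)$ algorithm remains preferable. It is open whether a running time of $m^{O(1)}b^{1+o(1)}$ with one fixed polynomial is possible for NKPS. It is also open what can be achieved with load bounds on several resources, since Lemma 4 uses the fact that slacks are totally ordered.

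## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path, *ACM Transactions on Algorithms*, 18, 6:1–6:22, (2022).

[2] M. Bateni, M. Hajiaghayi, S. Seddighin, C. Stein. Fast algorithms for knapsack via convolution and prediction, *Proceedings of STOC*, (2018).

[3] E.D. Chajakis, M. Guignard. Exact algorithms for the setup knapsack problem, *INFOR*, 32, 124–142, (1994).

[4] L. Chen, J. Lian, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution, arXiv:2611.24386, (2026).

[5] S. Chi, R. Duan, T. Xie, T. Zhang. Faster min-plus product for monotone instances, *Proceedings of STOC*, (2022).

[6] G. Cho, D.X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS Journal on Computing*, 9, 431–438, (1997).

[7] M. Deng, X. Mao, Z. Zhong. On problems related to unbounded SubsetSum: A unified combinatorial approach, *Proceedings of SODA*, (2023).

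[8] B. Fuchs, W. Kern, D. Mölle, S. Richter, P. Rossmanith, X. Wang. Dynamic programming for minimum Steiner trees, *Theory of Computing Systems*, 41, 493–500, (2007).

[9] D.S. Johnson, K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees, *Mathematics of Operations Research*, 8, 1–14, (1983).

[10] S. Kumabe, T. Maehara, R. Sin'ya. Linear pseudo-polynomial factor algorithm for automaton constrained tree knapsack problem, arXiv:1807.04942, (2018).

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm, *Machine Learning*, 2, 285–318, (1988).

[12] S. Michel, N. Perrot, F. Vanderbeck. Knapsack problems with setups, *European Journal of Operational Research*, 196, 909–918, (2009).

[13] D. Patel, A. Khan, A. Louis. Group fairness for knapsack problems, *Proceedings of AAMAS*, (2021).

[14] U. Pferschy, R. Scatamacchia. Improved dynamic programming and approximation results for the knapsack problem with setups, *International Transactions in Operational Research*, 25, 667–682, (2018).

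[15] H. Zhou. Bounded knapsack in truly subquadratic time, arXiv:2611.15792, (2026).
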